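# Quantum Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification (BAI) for quantum agents that, like the QBAI algorithm of Casalé, Di Molfetta, Kadri and Ralaivola, choose a superposition of actions classically and reach the environment by preparing the resulting joint state and reflecting about it. We ask how the number $T$ of interactions depends on the agent's quantum memory. For $N$ arms, gap $\Delta$ and $S$ qubits, the answer is $N/(\Delta\sqrt{1+S\Delta})$ up to logarithmic factors, for all $S$ from polylogarithmic up to $\sqrt N/\Delta$. Our algorithm never changes its superposition of actions. Our lower bound allows adaptive changes, arbitrary intermediate measurements and unlimited classical memory. It also holds for a problem with a one-bit answer, and for constant gap it reads $T^2S=\Omega(N^2)$.

## 1 Introduction

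An agent that learns from rewards needs both interactions with its environment and memory in which to keep their outcomes. In best arm identification, it must find which of $N$ actions has the largest mean reward. If the best action leads by $\Delta$, a classical agent needs $\Theta(N/\Delta^2)$ interactions in the worst case (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004).

Casalé et al. (2020) introduced a version in which both the agent and the environment are quantum. Their algorithm, QBAI, prepares a superposition of actions with an operator $A$, lets the environment respond, and amplifies the rewarded part of the joint state. Its confidence is limited. They observe that improving it would require modifying $A$ during learning, and ask whether an algorithm built on QBAI can reach small error with a quantum advantage.

Wang et al. (2021) then obtained small error with $\tilde O(\sqrt N/\Delta)$ queries, and Bae (2026) obtained $\Theta(\sqrt N/\Delta)$ at constant confidence. These algorithms use an operation that amplitude amplification does not use: they reflect the environment about a state selected by a *quantum* action register. Other work limits how many arms can be addressed in superposition (Wang et al., 2025), or removes coherent access to the randomness of the rewards (Buchholz et al., 2023).

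We return to the operations of QBAI and ask what an agent gains by modifying $A$, and what it gains by keeping several responses of the environment in quantum memory. We make two contributions: i) an algorithm with a fixed $A$ and $S$ qubits, and ii) a matching lower bound for every agent with $S$ qubits, however it modifies $A$. Together they give

$$T=\tilde\Theta\Big(\frac{N}{\Delta\sqrt{1+S\Delta}}\Big)\qquad\text{for}\quad \mathrm{polylog}(N/\Delta)\le S\le \frac{\sqrt N}{\Delta}.\tag{1}$$

Up to logarithms, modifying $A$ does not help in the worst case. Memory starts to help at about $1/\Delta$ qubits.

Equation (1) is a time–space tradeoff for a problem with a short output. The established quantum methods for such tradeoffs rely on long outputs (Klauck et al., 2007; Hamoudi and Magniez, 2023), and short outputs are a known difficulty (Aaronson, 2021). Recent progress includes separations for specially constructed problems (Hao et al., 2026; Gao et al., 2026), a space lower bound for fast collision finding (arXiv:2612.37740), and tight tradeoffs for label-symmetric algorithms (Magniez and Zur, 2026). Memory lower bounds are also known for learning from copies of a state (Chen et al., 2021), where samples cannot be uncomputed. Our bound is tight, allows uncomputation, assumes no symmetry, and charges only for qubits. Our oracle prepares a quantum state, however, so we do not settle the corresponding questions for classical input strings.

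Section 2 formulates the problem and places the existing strategies within it. Section 3 recalls the amplification tools we need. Section 4 contains the algorithm and the lower bound, and Section 5 concludes.

## 2 Best Arm Identification

### 2.1 Classical Policies and Quantum Memory

We keep the notation of Casalé et al. (2020). There is a set $X$ of $N\ge100$ actions and a finite set $Y$ of internal states. Action $x$ puts the environment in a state $|\psi_x\rangle\in\mathcal H_Y$ with $|\langle y|\psi_x\rangle|^2=\nu_x(y)$. The phases of $|\psi_x\rangle$ are arbitrary and unknown. The reward is $f(x,y)\in\{0,1\}$, with phase oracle $O_f$, and its mean is $a_x=\sum_y\nu_x(y)f(x,y)$. We are given $\Delta\in(0,1/4]$ such that the best action $x^*$ satisfies $a_{x^*}\ge a_x+\Delta$ for all $x\neq x^*$.

A *policy* is a unit vector $\alpha=A|0\rangle\in\mathcal H_X$. Together with the environment, it generates the state

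$$|\Psi_\alpha\rangle=\sum_{x}\alpha_x|x\rangle|\psi_x\rangle .$$

A *register* is a space $\mathcal H$ containing $\mathcal H_X\otimes\mathcal H_Y$ and a blank state $|\bot\rangle$ orthogonal to it. The agent reaches the environment through

$$V_\alpha=I-|u\rangle\langle u|,\qquad |u\rangle=|\bot\rangle-|\Psi_\alpha\rangle .\tag{2}$$

This unitary exchanges $|\bot\rangle$ and $|\Psi_\alpha\rangle$, so it prepares or erases a sample. Two uses give the reflection about $|\Psi_\alpha\rangle$. Conversely, any black box preparing $|\Psi_\alpha\rangle$, together with its inverse, implements $V_\alpha$. For a fixed policy this is the usual purified access to a distribution.

A *call* is a controlled application of $V_\alpha$ or $O_f$. If the control qubit is absorbed into $\mathcal H$, a controlled $V_\alpha$ again has the form (2).

> **Algorithm 1: BAI with $S$ qubits**
>
> **Data:** a number $T$ of calls; a quantum memory $Q=Q'\otimes\mathcal H$ of dimension at most $2^S$
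>
> **Result:** a recommended action
>
> 1. For $t=1,\dots,T$:
>    - apply any quantum instrument to $Q$ and append its outcome to a classical history $h$;
>    - choose a policy $\alpha(h)$ and make a call on $\mathcal H$.
> 2. Measure $Q$ and recommend an action.

The instruments have finitely many outcomes and may depend on the entire history, whose length is unrestricted. We write $L=\log(N|Y|/\Delta)$, and $\tilde O$ hides powers of $L$.

### 2.2 Amplitude Amplification-Based Strategies

QBAI alternates $O_f$ with the reflection about $|\Psi_\alpha\rangle$, so it is an instance of Algorithm 1 with one register. (We read its diffusion step as this reflection, as its analysis does.) With the uniform policy and full amplification, it recommends $x$ with probability $a_x/\sum_z a_z$. Restarting QBAI with new operators $A$, computed from earlier measurements, also fits the model.

So does amplitude estimation on one arm at a time, which costs $\tilde O(N/\Delta)$ calls. The faster algorithms of Section 1 use instead the operator $\sum_x|x\rangle\langle x|\otimes(2|\psi_x\rangle\langle\psi_x|-I)$, which is not a call in our sense.

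## 3 Quantum Amplitude Amplification

We use three standard refinements of amplitude amplification. A circuit has a matrix as a *block* if it applies that matrix when its ancillas are initialized and postselected at zero.

**Estimation** (Brassard et al., 2002). With $O(n)$ uses of a circuit and its inverse, its success probability $p$ can be estimated within $O(\sqrt p/n+1/n^2)$, with probability at least $8/\pi^2$.

**Fixed-point amplification** (Yoder et al., 2014). Suppose $|\langle\Omega|\Omega'\rangle|\ge1/2$. A fixed circuit with $O(\log(1/\delta))$ controlled reflections about these two states, and one auxiliary qubit, maps $\Omega$ to within $\delta$ of $\Omega'$ up to a phase.

**Singular value thresholding** (Gilyén et al., 2019). Suppose $U$ has $B/\Gamma$ as a block, and let $0<\sigma\le\Gamma/2$. There is a function $F:[0,\Gamma]\to[-1,1]$ with

$$F\ge1-\delta\ \text{ on }[0,\sigma/2],\qquad F\le-1+\delta\ \text{ on }[\sigma,\Gamma],$$

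such that $F(\sqrt{B^*B})$ is a block of a circuit with $O((\Gamma/\sigma)\log(1/\delta))$ uses of $U^{\pm1}$ and $O(1)$ further qubits. We call this block the *threshold reflection* of $B$ at level $\sigma$.

## 4 Quantum Best Arm Identification with Bounded Memory

### 4.1 An Algorithm with a Fixed Policy

We divide the arms into $s$ groups and keep, for each group, a stack of rewarded samples of a single arm. One call with the uniform policy feeds all the stacks in superposition. An arm above a threshold makes its stack drift upward until it overflows, and we detect this spectrally.

The stacks resemble the counters of Hellman and Cover (1970). Balancing a stored table against a search follows the distinctness algorithms of Buhrman et al. (2005) and Belovs (2012). We also use spectral gap amplification (Somma and Boixo, 2013) and the annealing scheme of Wocjan and Abeyesinghe (2008).

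**Reduction to a threshold test.** Attach a fair quantum coin to each sample, and count the sample as rewarded if $f=1$ or the coin shows 1. This replaces $a_x$ by $(1+a_x)/2$. In this subsection we therefore assume $a_x\in[1/2,1]$, with gap $8\varepsilon$, where $\varepsilon=\Delta/16$.

Given $X'\subseteq X$ and $\tau\in[1/2,1]$, we want to distinguish two cases:

- *high:* some $x\in X'$ has $a_x\ge\tau$;
- *low:* every $x\in X'$ has $a_x\le(1-\varepsilon)\tau$.

Bisection with $O(\log(1/\varepsilon))$ such tests on $X$ finds $\tau\in[1/2,1]$ with $a_{x^*}-2\varepsilon\le\tau\le a_{x^*}$. For this $\tau$, a set is high if it contains $x^*$ and low otherwise. A further $\lceil\log_2N\rceil$ tests then find $x^*$. Majority votes make all the tests reliable.

**The stacks.** Let $1\le s\le\sqrt N$, and partition $X'$ into groups $X_1,\dots,X_s$ of size at most $2N/s$. Choose $K=O(\varepsilon^{-1}\log(N/\varepsilon))$ with

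$$Ne^{-\varepsilon K}\le\frac{1}{6400K^2N}.\tag{3}$$

Write the rewarded part of a uniform-policy sample as $\sum_x\sqrt{a_x/N}\,|\gamma_x\rangle$, where $|\gamma_x\rangle$ is a unit vector carrying the label $x$. Stack $j$ consists of $K+1$ registers. For $x\in X_j$, let $|x,m\rangle$ denote $m$ copies of $|\gamma_x\rangle$ followed by blanks. All the $|x,0\rangle$ denote the same empty stack $|\emptyset\rangle$. Let $\mathcal E_j$ be the span of these states with $m\le K$, and let $\mathcal E=\bigotimes_j\mathcal E_j$.

For $0<\rho\le1$, put $q_x=\rho a_x/\tau$ and define

$$b_j=\sum_{x\in X_j}\sum_{m=1}^{K}|x,m\rangle\big(\langle x,m|-\sqrt{q_x}\,\langle x,m-1|\big),$$

$$b_j^+=b_j-\sum_{x\in X_j}\sqrt{q_x}\,|x,K+1\rangle\langle x,K| .$$

Let $B_\rho=\sum_j|j\rangle\otimes b_j$, so that $B_\rho^*B_\rho=\sum_jb_j^*b_j$. Let $B^+=\sum_j|j\rangle\otimes b_j^+$, taken at $\rho=1$.

These operators cost $O(1)$ calls, whatever the value of $s$. Prepare a sample in a scratch register. Postselect on its being rewarded, on its label $x$ lying in some $X_j$, and on stack $j$ consisting of fewer than $K$ samples, all labelled $x$, followed by blanks. Move the sample onto that stack and write $j$ in an index register. This last map is injective on basis states, so it extends to a permutation. The resulting block is

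$$\mathrm{Push}=\sum_j|j\rangle\otimes\sum_{x\in X_j}\sqrt{a_x/N}\sum_{m=1}^K|x,m\rangle\langle x,m-1| .$$

The block $\mathrm{Keep}=s^{-1/2}\sum_j|j\rangle\otimes\mathbf 1[1\le\text{height of stack }j\le K]$ needs no call. We have

$$B_\rho=\sqrt s\,\mathrm{Keep}-\sqrt{\rho N/\tau}\,\mathrm{Push},$$

so a linear combination of the two circuits has $B_\rho/\Gamma$ as a block, with $\Gamma=3\sqrt N$. Allowing pushes at height $K$ gives $B^+/\Gamma$.

These formulas describe the circuits on $\mathcal E$. The adjoint of a push removes a copy of $|\gamma_x\rangle$, so $\mathcal E$ is invariant under $B_\rho^*B_\rho$ and $B^{+*}B^+$, and hence under their threshold reflections.

**The two spectra.** Write $v\in\mathcal E_j$ as

$$v=v_0|\emptyset\rangle+\sum_{x\in X_j}\sum_{m=1}^Kq_x^{m/2}v_{x,m}|x,m\rangle,$$

and set $v_{x,0}=v_0$ and $v_{x,K+1}=0$. Then $\|b_jv\|^2=\sum_xE_x$ and $\|b_j^+v\|^2=\sum_xE_x^+$, where

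$$E_x=\sum_{m=1}^Kq_x^m|v_{x,m}-v_{x,m-1}|^2$$

and $E_x^+$ is the same sum up to $K+1$. Telescoping from the bottom or from the top, Cauchy–Schwarz gives, for $0\le m\le K$,

$$q_x^m|v_{x,m}-v_0|^2\le KE_x\quad\text{if }q_x\le1,\qquad q_x^m|v_{x,m}|^2\le(K+1)E_x^+\quad\text{if }q_x\ge1.\tag{4}$$

The kernel of $b_j$ is spanned by $\omega_j=|\emptyset\rangle+\sum_x\sum_{m=1}^Kq_x^{m/2}|x,m\rangle$. In the low case, (4) gives $\|v-v_0\omega_j\|\le K\|b_jv\|$. Thus the kernel of $B_\rho$ is spanned by $\Omega_\rho=\bigotimes_j\omega_j/\|\omega_j\|$, and its other singular values are at least $1/K$. Moreover, by (3),

$$\|B^+\Omega_1\|^2\le N(1-\varepsilon)^{K+1}\le\frac{\sigma_*^2}{400},\qquad\text{where }\sigma_*=\frac1{4K}\sqrt{\frac sN}.\tag{5}$$

In the high case, take $\rho=1$ and a group containing an arm with $q_x\ge1$. Then (4) with $m=0$ gives $|v_0|^2\le(K+1)\|b_j^+v\|^2$. For arms with $q_x<1$ it gives $q_x^m|v_{x,m}|^2\le2|v_0|^2+2KE_x$. Summing over all arms and heights,

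$$\|v\|^2\le\big[(1+2K|X_j|)(K+1)+2K^2\big]\|b_j^+v\|^2\le\frac{16K^2N}{s}\|b_j^+v\|^2 .$$

So in the high case, *every* singular value of $B^+$ on $\mathcal E$ is at least $\sigma_*$.

**Preparing $\Omega_1$ in the low case.** For $\rho_0=1/(2N)$, the squared overlap of $\Omega_{\rho_0}$ with the empty stacks is at least $\exp(-\sum_xq_x/(1-q_x))\ge1/e$.

The squared amplitudes of $\Omega_\rho$ form an exponential family in $\log\rho$, whose statistic is the total height. Therefore $\|d\Omega_\rho/d\log\rho\|^2$ is one quarter of the variance of the total height. The stacks are independent. Given its arm, a nonempty stack has a truncated geometric height with ratio at most $\bar q=\rho(1-\varepsilon)$, and so has second moment at most $2/(1-\bar q)^2$. Hence

$$\Big\|\frac{d\Omega_\rho}{d\log\rho}\Big\|\le\frac{\sqrt s}{1-\rho(1-\varepsilon)} .$$

The integral of this bound from $\rho_0$ to $1$ is at most $\sqrt s\log(2N/\varepsilon)$. Cutting it into pieces of size at most one gives a schedule $\rho_0<\dots<\rho_J=1$, with $J=\tilde O(\sqrt s)$, that does not depend on the means. Consecutive states have overlap at least $1/2$.

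> **Algorithm 2: The stack test**
>
> **Data:** a set $X'$, a threshold $\tau$, a number $s$ of stacks
>
> **Result:** *high* or *low*
>
> 1. Start with empty stacks.
> 2. Apply fixed-point amplification toward $\Omega_{\rho_0},\dots,\Omega_{\rho_J}$ in turn. To reflect about $\Omega_\rho$, use the threshold reflection of $B_\rho$ at level $1/K$.
> 3. Run a Hadamard test on the threshold reflection of $B^+$ at level $\sigma_*$. Return *low* on outcome $+$, and *high* otherwise.
>
> After every threshold reflection, measure its ancillas. Return *high* at once if they are not all zero.

Take all precisions to be a sufficiently small inverse polynomial in $N/\varepsilon$. In the low case, step 2 prepares $\Omega_1$ up to a small error. By (5), this state has weight at most $1/100$ on singular values above $\sigma_*/2$. The test therefore returns *low* with probability at least $0.9$.

In the high case we need no guarantee on step 2. Either the test stops with the correct answer, or the stacks remain in $\mathcal E$, where the last reflection is close to $-I$.

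The number of calls is

$$\tilde O\big(J\Gamma K+\Gamma/\sigma_*\big)=\tilde O\Big(\frac{\sqrt{Ns}}{\Delta}+\frac N{\Delta\sqrt s}\Big)=\tilde O\Big(\frac N{\Delta\sqrt s}\Big),$$

and the number of qubits is $O(sL^2/\Delta)$. We take $s$ proportional to $S\Delta/L^2$.

If even one stack does not fit, then $S\Delta=O(L^2)$, and we use a simpler test. Pick $x\in X'$ uniformly. Compare $a_x/N$ with the threshold by amplitude estimation, with error probability $N^{-3}$, using $\tilde O(\sqrt N/\Delta)$ calls. This procedure accepts with probability at least $1/(2N)$ in the high case and at most $N^{-3}$ in the low case. An outer amplitude estimation separates the two with $O(\sqrt N)$ repetitions. The total is $\tilde O(N/\Delta)$ calls on $O(L^2)$ qubits.

We have proved the following.

**Theorem 1.** *There is an absolute constant $c_0$ such that, if $c_0L^2\le S\le\sqrt N/\Delta$ and $0<\delta\le 1/3$, an agent with $S$ qubits that uses only the uniform policy recommends $x^*$ with probability at least $1-\delta$ after*

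$$\tilde O\Big(\frac N{\Delta\sqrt{1+S\Delta}}\Big)\cdot\log\frac1\delta$$

*calls.*

### 4.2 How Many Samples a Memory Can Return

For the lower bound, we show that a fast agent must be able to hand about $1/\Delta$ earlier samples of an arm back to the environment, and must be able to do so for many arms. In this subsection we prove that $S$ qubits permit this for only $O(1+S\Delta)$ arms, however the samples are encoded.

We use random phase states (Ji et al., 2018) and count samples in the Fourier basis, as in the compressed oracle of Zhandry (2019). Paying a factor $2^S$ to replace an unknown memory by the maximally mixed state, and absorbing that factor by repetition, is an idea from Aaronson (2005), Klauck et al. (2007) and Chung et al. (2020). Using concentration to remove the effect of classical information is in the spirit of Kretschmer (2021).

**The environments.** Assume $T\le N/\Delta$, and put $d=\lceil(N/\Delta)^{20}\rceil$. Let $Y=\{0,1\}\times[d]$ and $f(z,(r,j))=r$. Since $f$ is known, calls to $O_f$ can be absorbed into the agent's instruments.

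Let $\Lambda=X\times Y$. Draw independent uniform phases $\chi=(\chi_\lambda)_{\lambda\in\Lambda}$, fixed for the whole run. Define

$$G_{z,r}=\frac1{\sqrt d}\sum_{j=1}^de^{i\chi_{z,r,j}}|z,r,j\rangle,\qquad |z\rangle|\psi_z\rangle=\sqrt{1-a_z}\,G_{z,0}+\sqrt{a_z}\,G_{z,1}.$$

In *environment $0$*, all means equal $1/2$. In *environment $x$*, the mean of arm $x$ is raised to $1/2+\Delta$.

Vectors are now functions of $\chi$, with norm $\|v\|^2=\mathbb E_\chi\|v(\chi)\|^2$ and expansion $v=\sum_{k\in\mathbb Z^\Lambda}\hat v(k)e^{ik\cdot\chi}$. A function of $k$ acts on vectors as a Fourier multiplier. Let $|k|_0$ be the number of nonzero entries of $k$, and let $P_w$ project onto $|k|_0<w$. The *charges*

$$m_{z,r}=\sum_jk_{z,r,j},\qquad m_z=m_{z,0}+m_{z,1}$$

count samples received minus samples returned. The unitary $e^{i\theta m_{z,r}}$ translates all the phases $\chi_{z,r,\cdot}$ by $\theta$.

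**Words.** From now on, a call is any operator on a space $\mathcal K\otimes\mathcal H$ of the form

$$V=I-uu^*,\qquad u=I\otimes|\bot\rangle-C,\qquad C=\sum_\lambda e^{i\chi_\lambda}c_\lambda\otimes|\lambda\rangle,$$

where the $c_\lambda$ are constant operators on $\mathcal K$ with $\sum_\lambda c_\lambda^*c_\lambda=I$ and $\|c_\lambda\|^2\le1/d$. This includes (2) in each of our environments, with the policy controlled by a history stored in $\mathcal K$.

A *word of length $n$* is a product of constant contractions, between arbitrary finite-dimensional spaces, and at most $n$ calls. Adjoints of words are words, and so are their conjugates by $e^{i\theta m_{z,r}}$. We need two properties of words.

**Words essentially only switch entries of $k$ between 0 and 1.** Put

$$C^\circ=\sum_\lambda (c_\lambda\otimes|\lambda\rangle)\,e^{i\chi_\lambda}\,\mathbf 1[k_\lambda=0].$$

Define $u^\circ$, $V^\circ$ and $W^\circ$ by substituting $C^\circ$ for $C$. Since $\|u^\circ\|^2\le2$, both $V^\circ$ and $W^\circ$ are contractions. They change entries of $k$ only from 0 to 1 or from 1 to 0. Also,

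$$(C-C^\circ)^*(C-C^\circ)=\sum_\lambda c_\lambda^*c_\lambda\mathbf 1[k_\lambda\ne0]\preceq|k|_0/d .$$

Each of $u$, $u^\circ$ and their adjoints changes $|k|_0$ by at most one. Writing $uu^*-u^\circ u^{\circ*}=u(u-u^\circ)^*+(u-u^\circ)u^{\circ*}$, we get $\|(V-V^\circ)P_w\|\le3\sqrt{w/d}$. Telescoping over a word $W$ of length $n$ gives

$$\|(W-W^\circ)P_w\|\le3n\sqrt{(w+2n)/d}.\tag{6}$$

**Matrix elements of words have little weight on large supports.** Let $F=\langle e'|W|e\rangle$, where $W$ has length $n$ and $e,e'$ are constant unit vectors. Write $\partial_\lambda=\partial/\partial\chi_\lambda$. By Parseval's identity,

$$\sum_{|k|_0\ge w}|\hat F(k)|^2\le\mathbb E\sum_{\lambda_1,\dots,\lambda_w\text{ distinct}}|\partial_{\lambda_1}\cdots\partial_{\lambda_w}F|^2 .$$

Mixed derivatives of $u$ in distinct variables vanish. The Leibniz rule thus gives at most $(2n)^w$ terms, one for each injective assignment of the derivatives to the $2n$ occurrences of $u$ and $u^*$. Calls that receive no derivative are left unexpanded.

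Fix a term, and suppose $b$ of its derivatives fall on occurrences of $u^*$. Pointwise in $\chi$,

$$\sum_\lambda\|(\partial_\lambda u)v\|^2=\|v\|^2,\qquad\sum_\lambda\|(\partial_\lambda u)^*v\|^2\le\|v\|^2/d .$$

Apply the factors to $e$ one after another, summing squared norms over all indices introduced so far. The differentiated calls contain at most $w$ undifferentiated factors $u$ or $u^*$, each of squared norm 2. The sum of squares for this term is therefore at most $2^wd^{-b}$.

Applying the adjoint word to $e'$ gives the bound $2^wd^{-(w-b)}$ instead. The smaller of the two is at most $2^wd^{-w/2}$. The triangle inequality over the terms now yields

$$\sum_{|k|_0\ge w}|\hat F(k)|^2\le\big(8n^2/\sqrt d\big)^w.\tag{7}$$

**The part of a word that returns many samples.** Fix a smooth function $\phi(y)=\int\hat\phi(\theta)e^{i\theta y}d\theta$ that equals 1 on $[-7,-1/2]$ and vanishes outside $[-8,-1/4]$. For an operator $Z$, define

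$$[Z]_x=\int\hat\phi(\theta)\,e^{i\theta\Delta m_x}Z\,e^{-i\theta\Delta m_x}\,d\theta .$$

This multiplies the component of $Z$ that changes $m_x$ by $j$ by the factor $\phi(\Delta j)$. In particular, $[Z]_x$ lowers $m_x$ by at least $1/(4\Delta)$.

Suppose $S\le T$. For each arm $x$, let $Z_x$ be a word of length $T$ with domain $Q'$, where $\dim Q'\le2^S$. Put

$$R_x=[Z_x]_x/\|\hat\phi\|_1,\qquad M=\sum_xR_x^*R_x .$$

Each $R_x$ is a combination of words with total coefficient mass one. So $M$ is multiplication by a matrix $M(\chi)$ on $Q'$, with $0\preceq M(\chi)\preceq N$. We bound it in three steps.

*Step 1: vectors with small supports.* Let $v=P_Sv$. The operator $[Z_x^\circ]_x$ only switches entries between 0 and 1, and it lowers $m_x$ by at least $1/(4\Delta)$. It therefore annihilates every frequency with fewer than $1/(4\Delta)$ nonzero entries on arm $x$. A frequency of $v$ escapes this for at most $4S\Delta$ arms. By (6) and the choice of $d$,

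$$\sum_x\|R_xv\|^2\le\Big(8S\Delta+\frac{18NT^2(S+2T)}d\Big)\|v\|^2\le\mu\|v\|^2,\qquad\text{where }\mu=8S\Delta+1 .$$

Thus $\|P_SMP_S\|\le\mu$.

*Step 2: moments.* Let $e\in Q'$ be a constant unit vector, and let $j\le S$. The operator $M^j$ is a combination of words of length $2TS$ from $Q'$ to $Q'$, with coefficient mass at most $N^S$. Summing (7) over an orthonormal basis of vectors $e'\in Q'$ gives

$$\|(I-P_S)M^je\|\le N^S\,2^{S/2}\big(32T^2S^2/\sqrt d\big)^{S/2}\le\frac1{2N}.$$

Together with Step 1, this shows that for $j<S$,

$$\|M^{j+1}e\|\le\mu\|M^je\|+N\cdot\frac1{2N}+\frac1{2N}\le\mu\|M^je\|+1 .$$

Hence $\|M^Se\|\le(\mu+1)^S$. Summing over an orthonormal basis of vectors $e$,

$$\mathbb E\|M(\chi)\|^{2S}\le\mathbb E\operatorname{Tr}M(\chi)^{2S}\le2^S(\mu+1)^{2S}.$$

It follows that $\mathbb E\|M(\chi)\|\le12S\Delta+3$.

*Step 3: conditioning on a history.* The classical history is correlated with $\chi$, so a bound in expectation is not enough. We use Gaussian concentration: an $\ell$-Lipschitz function of independent standard Gaussians exceeds its mean by 1 with probability at most $e^{-1/(2\ell^2)}$ (Boucheron et al., 2013, Theorem 5.6).

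We have $\|C(\chi)-C(\chi')\|\le\|\chi-\chi'\|_2/\sqrt d$, so $\|M(\chi)\|$ is $4\sqrt2\,NT/\sqrt d$-Lipschitz. A uniform phase is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. Therefore

$$\Pr\big[\|M(\chi)\|>12S\Delta+4\big]\le\exp\big(-d/(450N^2T^2)\big).$$

Let $\xi$ be a $Q'$-valued function whose frequencies satisfy $\|k\|_1\le2T$. There are at most $(4Nd+1)^{2T}$ such frequencies. By Cauchy–Schwarz, $\|\xi(\chi)\|^2\le(4Nd+1)^{2T}\|\xi\|^2$ for every $\chi$. The exceptional event thus contributes at most

$$N(4Nd+1)^{2T}\exp\big(-d/(450N^2T^2)\big)\|\xi\|^2\le\|\xi\|^2$$

to $\langle\xi,M\xi\rangle$. Altogether $\langle\xi,M\xi\rangle\le(12S\Delta+5)\|\xi\|^2$, which proves the following.

**Lemma 2.** *Let $S\le T\le N/\Delta$. Let $(Z_x)_{x\in X}$ be words of length $T$ on a common domain of dimension at most $2^S$. For every $\xi$ whose frequencies satisfy $\|k\|_1\le2T$,*

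$$\sum_x\big\|[Z_x]_x\,\xi\big\|^2=O(1+S\Delta)\,\|\xi\|^2 .$$

### 4.3 The Lower Bound

We compare environments $0$ and $x$ by a hybrid argument (Bennett et al., 1997), reweighted by a likelihood ratio as in classical bandit lower bounds. Suppose an agent succeeds with probability at least $2/3$ in every environment $x$, for every $\chi$. We may assume $T\Delta\le N/20000$, since otherwise Theorem 3 below holds trivially. By refining the history, we may assume that each outcome has a single Kraus operator.

**The weight.** Passing to environment $x$ multiplies the amplitude of $G_{x,r}$ by $\ell_r$, where $\ell_0=\sqrt{1-2\Delta}$ and $\ell_1=\sqrt{1+2\Delta}$. Note that $|\log\ell_r|\le2\Delta$.

Fix a smooth function $\kappa$ that equals 1 on $[-2,2]$ and vanishes outside $(-3,3)$. For $m=(m_0,m_1)$, with coordinate vectors $\mathbf e_0,\mathbf e_1$, put

$$D(m)=\prod_{r=0}^1\ell_r^{m_r}\kappa(\Delta m_r),$$

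$$\eta_r(m)=\ell_rD(m)-D(m+\mathbf e_r),\qquad\zeta_r(m)=\ell_rD(m)-D(m-\mathbf e_r).$$

As a function of $\Delta m\in\mathbb R^2$, the weight $D$ has bounded support and bounded derivatives of each order, uniformly in $\Delta$. The functions $\eta_r$ and $\zeta_r$, and their derivatives in these variables, are therefore $O(\Delta)$. Consequently

$$|\zeta_r|=O(\Delta),\qquad\eta_r(m)=\int_{\mathbb R^2}\hat\eta_r(\theta)e^{i\Delta\theta\cdot m}d\theta\quad\text{with }\|\hat\eta_r\|_1=O(\Delta).\tag{8}$$

Moreover, $\eta_r$ contains the factor $\big(\kappa(\Delta m_r)-\kappa(\Delta m_r+\Delta)\big)\kappa(\Delta m_{1-r})$. Thus

$$m_0,m_1\ge0\ \text{ and }\ \eta_r(m)\ne0\quad\Longrightarrow\quad1\le\Delta(m_0+m_1)\le6.\tag{9}$$

Let $D_x$, $\eta_{x,r}$ and $\zeta_{x,r}$ be the multipliers obtained by substituting $(m_{x,0},m_{x,1})$ for $m$. Let $\Pi_x$ project onto $\Delta(|m_{x,0}|+|m_{x,1}|)\le1/100$.

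**One call.** Superscripts denote the environment. Let $\psi_h$ be the unnormalized state in environment $0$ just before the call that follows history $h$, and put $\xi_h=u^{0*}\psi_h$. We have

$$V^xD_x-D_xV^0=(C^xD_x-D_xC^0)\,u^{0*}+u^x\,(C^{x*}D_x-D_xC^{0*}).$$

The operator $G_{z,r}$ raises $m_{z,r}$ by one, and it commutes with $D_x$ when $z\ne x$. Therefore

$$(V^xD_x-D_xV^0)\psi_h=\frac1{\sqrt2}\sum_{r}\Big(\alpha_x(h)\,G_{x,r}\eta_{x,r}\xi_h+\overline{\alpha_x(h)}\,u^xG_{x,r}^*\zeta_{x,r}\psi_h\Big).\tag{10}$$

Write this vector as $|\alpha_x(h)|\,e_{x,h}$, with $e_{x,h}=0$ if $\alpha_x(h)=0$.

Let $W_h^x$ be the isometry that runs the rest of the agent in environment $x$, recording all later outcomes. It is a word of length $T-1$. Put $S_0=\min\{S,T\}$. We claim that, for each $t$,

$$\sum_{h\text{ before call }t}\ \sum_x\|\Pi_xW_h^xe_{x,h}\|^2=O\big(\Delta^2(1+S_0\Delta)\big).\tag{11}$$

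Note that $\sum_h\|\psi_h\|^2=1$ and $\sum_h\|\xi_h\|^2\le2$. In the second term of (10), $G_{x,r}^*$ sees only the part of $\psi_h$ in which the register carries the label $x$. These parts are orthogonal for different $x$. By (8), this term contributes $O(\Delta^2)$.

For the first term, write $\xi_h=\xi_h^\circ+\xi_h'$, where $\xi_h^\circ$ is the part with frequencies in $\{0,1\}^\Lambda$. The run starts at frequency $0$. By (6) and the bound on $C-C^\circ$, we have $\sum_h\|\xi_h'\|^2=O(T^3/d)$. The vectors $\xi_h'$ thus contribute $O(N\Delta^2T^3/d)=O(\Delta^2)$.

It remains to treat $\xi_h^\circ$, whose frequencies satisfy $\|k\|_1\le2T$. By (9), each such frequency survives $\eta_{x,r}$ for at most $2T\Delta$ arms. This proves (11) when $S>T$.

Now let $S\le T$, and put $Z_x=W_h^xG_{x,r}$. This is a word of length $T$ on $Q'$, because $G_{x,r}$ is a call applied to $|\bot\rangle$. By (9), the vector $\eta_{x,r}\xi_h^\circ$ has $\Delta m_x\in[1,6]$, whereas $\Pi_x$ requires $|\Delta m_x|\le1/100$. Only changes of charge on which $\phi=1$ connect the two, so

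$$\Pi_xZ_x\eta_{x,r}\xi_h^\circ=\Pi_x[Z_x]_x\,\eta_{x,r}\xi_h^\circ .$$

Let $U_{x,\theta}=e^{i\Delta(\theta_0m_{x,0}+\theta_1m_{x,1})}$. By (8), the norm of this vector is at most

$$\int|\hat\eta_r(\theta)|\,\big\|[U_{x,\theta}^{-1}Z_xU_{x,\theta}]_x\,\xi_h^\circ\big\|\,d\theta .$$

For each $\theta$, Lemma 2 applies to the words $U_{x,\theta}^{-1}Z_xU_{x,\theta}$ and the common vector $\xi_h^\circ$. By Minkowski's inequality, the sum over $x$ of the squared norms is $O(\Delta^2(1+S\Delta))\|\xi_h\|^2$. This completes the proof of (11).

**All calls.** Let $H$ be a complete history, with prefix $h_t$ before call $t$, and let $\Phi_H^x$ be its unnormalized final state in environment $x$. Let $W_{t,H}^x$ be the component of $W_{h_t}^x$ that ends in $H$. The weight $D_x$ fixes the initial state and commutes with the agent's Kraus operators. Telescoping gives

$$\Phi_H^x-D_x\Phi_H^0=\sum_{t=1}^T|\alpha_x(h_t)|\,W_{t,H}^xe_{x,h_t}.$$

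Call a pair $(x,H)$ *good* if $H$ does not recommend $x$ and $\sum_t|\alpha_x(h_t)|^2\le100T/N$. Apply Cauchy–Schwarz separately to each good pair. This is the step that uses the fact that policies are classical. Summing and using (11),

$$\frac1N\sum_{\text{good}}\|\Pi_x(\Phi_H^x-D_x\Phi_H^0)\|^2\le\frac{100T}{N^2}\sum_{t,h,x}\|\Pi_xW_h^xe_{x,h}\|^2=O\Big(\frac{T^2\Delta^2(1+S_0\Delta)}{N^2}\Big).\tag{12}$$

We now bound the left side from below. The agent's success guarantee gives

$$\frac1N\sum_{\text{good}}\|\Pi_x\Phi_H^x\|^2\le\frac13 .$$

For each $H$, at most $1+N/100$ arms fail to be good. Each frequency of $\Phi_H^0$ is removed by $\Pi_x$ for at most $200T\Delta\le N/100$ arms. On the range of $\Pi_x$ we have $D_x\ge e^{-0.02}$. Hence

$$\frac1N\sum_{\text{good}}\|\Pi_xD_x\Phi_H^0\|^2\ge0.97\,e^{-0.04}>0.9 .\tag{13}$$

By the triangle inequality, the left side of (12) is at least $(\sqrt{0.9}-\sqrt{1/3})^2$.

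The argument also covers an agent that only decides whether it is in environment $0$ or in one of the environments $x$. In the definition of a good pair, require that $H$ answers "environment $0$" in place of not recommending $x$. The right side of (13) becomes $(2/3-0.02)e^{-0.04}>0.6$, which still exceeds $1/3$.

We have therefore established the following.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose an agent with $S$ qubits and $T$ calls finds the best arm with probability at least $2/3$ in every environment with gap $\Delta$ and $|Y|=2\lceil(N/\Delta)^{20}\rceil$. Then*

$$T^2\Delta^2\big(1+\Delta\min\{S,T\}\big)\ge cN^2 .$$

*The same bound holds for deciding, with probability $2/3$, whether all means equal $1/2$ or exactly one of them has been raised to $1/2+\Delta$.*

### 4.4 Comparison with Earlier Bounds

The hard environments have $L=O(\log(N/\Delta))$, so Theorems 1 and 3 together give (1). The resulting worst-case costs, up to logarithms, are as follows.

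| Agent | Interactions |
|---|---|
| Classical | $N/\Delta^2$ |
| Classical policies, $c_0L^2\le S\le1/\Delta$ | $N/\Delta$ |
| Classical policies, $1/\Delta\le S\le\sqrt N/\Delta$ and $S\ge c_0L^2$ | $N/(\Delta^{3/2}\sqrt S)$ |
| Quantum control of the arm (Wang et al., 2021) | $\sqrt N/\Delta$ |

An agent with the memory of QBAI can thus reach small error and keep a quadratic advantage in $1/\Delta$. No rule for modifying $A$ gives it more than a logarithmic advantage in $N$. Even with unlimited memory, Theorem 3 gives $T=\Omega(N^{2/3}/\Delta)$, so the operations of QBAI never yield a quadratic speedup in $N$ at constant confidence in the worst case.

With the uniform policy, the pair (arm, reward) is uniform on $2N$ points in environment $0$. In environment $x$, it has an atom of mass $(1+2\Delta)/(2N)$. Theorem 3 therefore also gives a time–space lower bound for estimating min-entropy to within $\Delta/2$ from purified access. The query complexity of min-entropy estimation was studied by Li and Wu (2019).

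Our bounds are not matched for $S>\sqrt N/\Delta$. There they leave a gap between $\Omega(N^{2/3}/\Delta)$ and $\tilde O(N^{3/4}/\Delta)$.

## 5 Conclusion

We determined, up to logarithmic factors and for memories of up to $\sqrt N/\Delta$ qubits, how interactions trade against quantum memory for agents built from the operations of QBAI. A fixed uniform policy is optimal throughout this range. Polynomial savings in the number of arms require keeping many responses of the environment coherent, and classical memory cannot substitute for this.

Several questions remain. (i) Does the lower bound survive when all amplitudes of the environment are nonnegative? Our proof uses the unknown phases. (ii) How does the tradeoff depend on the whole profile of gaps? (iii) What happens when the environment has only a constant number of internal states? (iv) Is there an analogue of Lemma 2 for oracles that return classical strings?
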